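# A short stability proof for the 2-by-2 restricted singular value decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Zwaan's stability theorem for the restricted singular value decomposition of real upper-triangular $2\times2$ matrices $A$, $B$, $C$ with $A$ nonsingular. The setting is the original one: the standard floating-point model without overflow or underflow, first-order bounds, and the published accuracy of two LAPACK routines. The proof rests on one lemma about two orthogonal vectors in the plane, and it lowers the backward error constants from 493 and 486 to 210. The theorem does not cover the backward error in $A$. As a by-product, we show that one additional column swap makes that error small too, in the same setting and without extra precision.

**Key words.** Restricted singular value decomposition, Kogbetliantz method, plane rotations, backward error.

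## 1 Introduction

The restricted singular value decomposition (RSVD) extends the SVD to a triplet of matrices $(A,B,C)$; see Zha [8] and De Moor and Golub [5]. For nonsingular matrices it is closely tied to the SVD of $CA^{-1}B$. Implicit Kogbetliantz methods [9, 10] compute it by solving a sequence of triangular $2\times2$ problems. In each of these, a rotation inserted between two factors must annihilate an entry of both. It can be computed from either factor, but in floating-point arithmetic the wrong choice can leave a large entry in the other.

Bojanczyk et al. [3] study this problem for products of three matrices, and Adams, Bojanczyk, and Luk [1] refine their method for two. Bai and Demmel [2] treat the quotient SVD. They choose the factor whose relevant row has suffered less cancellation, and they prove that this choice is stable. Zwaan [10] extends their algorithm to the RSVD. His main stability result [10, Thm. 17] is the subject of this note, and we know of no other proof of it.

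Zwaan's proof follows that of Bai and Demmel. It compares the computed rotation with the rotation that exact data would have produced, bounds the possibly large difference in terms of a cancellation ratio, and inserts that bound into an expansion of the discarded entry. This requires cases for the size of the ratio and for the factor that is used, and a separate error analysis for each factor.

The proof below never introduces that second rotation. We keep the rotation determined by the computed data and show that it nearly triangularizes both exact factors. This follows from Lemma 2, which is symmetric in the two factors and needs no bound on the ratios. Apart from that lemma, a single estimate for applying a rotation to a vector gives the remaining bounds. The insight that comparing the ratios controls the discarded entry is Bai and Demmel's. The use of a nearby triplet is Zwaan's, and our Lemma 1 is a shorter variant of [10, Lem. 15]. Assigning rounding errors to single entries of triangular factors is a standard device; see, e.g., Camps et al. [4, Sec. 8].

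Section 2 states the assumptions and the algorithm, and Section 3 contains the complete proof. Section 4 is a supplement on the backward error in $A$. No result from [10] is used in the proofs.

All matrices are real and $2\times2$, and $\|\cdot\|$ is the 2-norm. Absolute values and inequalities between matrices are entrywise, and an overline marks a computed quantity. We write $\operatorname{adj}$ for the adjugate and $J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$. Two vectors are parallel if they are linearly dependent.

## 2 Background and theory

We use the same model of arithmetic as [10]. Each operation has a relative error of at most the unit roundoff $\epsilon$, absolute values and multiplications by $0$ and $\pm1$ are exact, and neither overflow nor underflow occurs. In particular, $|\operatorname{fl}(XY)-XY|\le2\epsilon|X||Y|$; see [6, Ch. 3]. Bounds are of first order, which means that each constant is to be read up to a factor $1+O(\epsilon)$ that is independent of the data.

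The algorithm calls two LAPACK routines. Their accuracy is taken from Bai and Demmel [2, proof of Thm. 3.1 and App.], as it is in [10]. The ordering in Fact 1 is part of the specification of the routine [7].

**Fact 1.** For an upper-triangular $\overline M$, the routine xLASV2 returns $\overline U$ and $\overline V$ for which there are exact rotations $U$ and $V$ with
$$
V^T\overline MU=\operatorname{diag}(\sigma_1,\sigma_2),\quad |\sigma_1|\ge|\sigma_2|,\quad |\overline U-U|\le46.5\epsilon|U|,\quad |\overline V-V|\le46.5\epsilon|V|.
$$

**Fact 2.** For a floating-point vector $z$, the routine xLARTG yields a $\overline W$ with $|\overline W-W|\le6\epsilon|W|$, where $W$ is an exact rotation such that a prescribed entry of $W^Tz$ is zero.

For any matrix $X$, triangular matrix $T$, and rotation $W$, we have
$$
\|\operatorname{adj}(X)\|=\|X\|,\qquad \|\,|T|\,\|=\|T\|,\qquad \|\,|W|\,\|\le\sqrt2. \tag{1}
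$$
Indeed, $\operatorname{adj}(X)=J^TX^TJ$, sign changes of rows and columns turn $T$ into $|T|$, and $|\cos\phi|+|\sin\phi|\le\sqrt2$.

The upper-triangular product $M=C\operatorname{adj}(A)B$ is evaluated as in [10], that is,
$$
\begin{aligned}
m_{11}&=(c_{11}a_{22})\underline{b_{11}},\qquad m_{22}=\underline{c_{22}}(a_{11}b_{22}),\\
m_{12}&=\bigl((c_{11}a_{22})\underline{b_{12}}+\underline{c_{12}}(a_{11}b_{22})\bigr)-(c_{11}\underline{a_{12}})b_{22}.
\end{aligned} \tag{2}
$$
The underlining is for later use. We call the input *exceptional* if $c_{11}=b_{22}=0$. In that case all terms in (2) vanish and $\overline M=0$.

**Algorithm 1** (Zwaan's RSVD22 [10, Alg. 2]).

*Input:* Upper-triangular $A$, $B$, and $C$, with $A$ nonsingular.

1. For exceptional input, use xLARTG to compute $V$ and $U$ with $(V^TC)_{22}=(BU)_{11}=0$. Otherwise, apply xLASV2 to $M$ to get $U$ and $V$, and replace them by $UJ$ and $VJ$ if $B$ and $C$ are nonsingular and $\max\{|u_{11}|,|v_{11}|\}<\max\{|u_{12}|,|v_{12}|\}$.
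2. Form $G=V^TC$ and $L=BU$. For exceptional input, set $g_{22}=l_{11}=0$. Otherwise, optionally set $g_{22}=0$ if $c_{11}=0$, and $l_{12}=0$ if $b_{22}=0$.
3. Form $K=G\operatorname{adj}(A)$ and $H=\operatorname{adj}(A)L$, as well as
$$\widehat G=|V|^T|C|,\quad \widehat L=|B||U|,\quad \widehat K=\widehat G\,|\operatorname{adj}(A)|,\quad \widehat H=|\operatorname{adj}(A)|\,\widehat L.$$
4. For exceptional input, let $P=Q=J$. Otherwise, do the following for $(X,Y,W)=(G,H,Q)$ and for $(X,Y,W)=(K,L,P)$.
   - Let $x^T$ and $\widehat x^T$ be the first rows of $X$ and $\widehat X$, and let $y$ and $\widehat y$ be the second columns of $Y$ and $\widehat Y$.
   - Let $\eta_x=\|\widehat x\|_1/\|x\|_1$ and $\eta_y=\|\widehat y\|_1/\|y\|_1$, where a zero denominator gives $\infty$.
   - Use xLARTG to compute $W$ with $(XW)_{12}=0$ if $\eta_x<\eta_y$, and with $(W^TY)_{12}=0$ if $\eta_y<\eta_x$. In a tie, use $G$ or $L$.
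5. Form $A'=P^TAQ$, $B'=P^TL$, $C'=GQ$, $H'=Q^TH$, and $K'=KP$, and set their $(1,2)$ entries to zero.

This differs from the listing in [10] only in presentation. The tests for zero vectors are absorbed in the convention $\eta=\infty$, and we include the matrices $H'$ and $K'$ that appear in the theorem. For exceptional input, Zwaan zeroes $c'_{21}$ and $b'_{21}$, which is the same as zeroing $g_{22}$ and $l_{11}$ because $P=Q=J$.

## 3 The 2-by-2 RSVD in floating-point arithmetic

Two lemmas precede the theorem. The first writes $\overline M$ as an exact product. The second shows that if two orthogonal vectors are known only approximately, then a rotation computed from the one with the smaller ratio serves for both.

**Lemma 1.** *There are upper-triangular $\widetilde A$, $\widetilde B$, and $\widetilde C$ with $\overline M=\widetilde C\operatorname{adj}(\widetilde A)\widetilde B$ and*
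$$
|\widetilde A-A|\le4\epsilon|A|,\qquad|\widetilde B-B|\le4\epsilon|B|,\qquad|\widetilde C-C|\le4\epsilon|C|.
$$
*They differ from $A$, $B$, and $C$ only in the entries underlined in (2), and not at all for exceptional input.*

*Proof.* Each of the five terms in (2) undergoes at most four roundings, and its underlined factor occurs in no other term. Absorb the roundings in that factor. For exceptional input there is nothing to absorb. ∎

**Lemma 2.** *Let $x,y,\overline x,\overline y,\widehat x,\widehat y\in\mathbb R^2$ and $\mu\ge0$ satisfy*
$$
x^Ty=0,\qquad\|\overline x-x\|\le\mu\|\widehat x\|,\qquad\|\overline y-y\|\le\mu\|\widehat y\|.
$$
*Put $\eta_x=\|\widehat x\|_1/\|\overline x\|_1$ and $\eta_y=\|\widehat y\|_1/\|\overline y\|_1$, where a zero denominator gives $\infty$, and suppose that $\eta_x\le\theta\eta_y$ for some $\theta\ge1$. If $w,w_\perp$ is an orthonormal basis with $w_\perp^T\overline x=0$, then*
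$$
|w_\perp^Tx|\le\mu\|\widehat x\|\qquad\text{and}\qquad|w^Ty|\le(1+2\theta)\mu\|\widehat y\|.
$$

*Proof.* The first bound holds because $w_\perp^Tx=w_\perp^T(x-\overline x)$. The second is immediate if $y=0$ or $\overline y=0$. Otherwise $\eta_x$ is finite, so $w=\pm\overline x/\|\overline x\|$. Let $t=|w^Ty|/\|y\|\le1$. Since $\overline x^Ty=(\overline x-x)^Ty$,
$$
t\le\mu\frac{\|\widehat x\|}{\|\overline x\|}\le\sqrt2\,\mu\eta_x\le\sqrt2\,\theta\mu\eta_y\le2\theta\mu\frac{\|\widehat y\|}{\|\overline y\|}.
$$
Hence $|w^Ty|=t\|y\|\le t\|\overline y\|+\|y-\overline y\|\le(2\theta+1)\mu\|\widehat y\|$. ∎

We can now prove Zwaan's theorem. In [10], the constants in the third assertion are 86 and 93.5, and those in the fourth are 493 and 486.

**Theorem 3.** *Let $A$, $B$, and $C$ be upper-triangular floating-point matrices with $A$ nonsingular. Run Algorithm 1, with or without the optional zeroing, under the assumptions of Section 2. Then the following hold to first order.*

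1. *All of $\overline A'$, $\overline B'$, and $\overline C'$ are lower triangular.*
2. *The distance from $\overline V^T\overline M\,\overline U$ to a diagonal matrix is at most $132\epsilon\|\overline M\|$.*
3. *Perturbing $\overline C'$ and $\operatorname{adj}(\overline H')$ by at most $70\epsilon\|C\|$ and $70\epsilon\|A\|\|B\|$ makes their corresponding rows parallel. Perturbing $\operatorname{adj}(\overline K')$ and $\overline B'$ by at most $70\epsilon\|A\|\|C\|$ and $70\epsilon\|B\|$ makes their corresponding columns parallel.*
4. *There are exact rotations $P$, $Q$, $U$, and $V$, which the computed ones approximate with entrywise relative errors of at most $46.5\epsilon$, such that $V^T\overline MU$ is diagonal and*
$$
\begin{aligned}
\overline B'&=P^T(B+\delta B)U,&\|\delta B\|&\le210\epsilon\|B\|,\\
\overline C'&=V^T(C+\delta C)Q,&\|\delta C\|&\le210\epsilon\|C\|,\\
\overline H'&=Q^T(\operatorname{adj}(A)B+\delta H)U,&\|\delta H\|&\le210\epsilon\|A\|\|B\|,\\
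\overline K'&=V^T(C\operatorname{adj}(A)+\delta K)P,&\|\delta K\|&\le210\epsilon\|A\|\|C\|.
\end{aligned}
$$

*Proof.* Line 5 gives the first assertion. Let $P$, $Q$, $U$, and $V$ be the exact rotations that Facts 1 and 2 associate with the computed ones, where $U$ and $V$ are multiplied by $J$ if $\overline U$ and $\overline V$ were. For exceptional input, $P=Q=J$. Then $\Sigma=V^T\overline MU$ is diagonal. By (1), both $\|\overline U-U\|$ and $\|\overline V-V\|$ are at most $46.5\sqrt2\,\epsilon<66\epsilon$, which gives the second assertion.

*The exact factors.* From now on, let
$$
G=V^T\widetilde C,\qquad L=\widetilde BU,\qquad K=G\operatorname{adj}(\widetilde A),\qquad H=\operatorname{adj}(\widetilde A)L,
$$
so that $GH=KL=\Sigma$ by Lemma 1. Form the hatted matrices exactly from $U$ and $V$ as on Line 3.

Every entry that Line 2 zeroes is also zero in $G$ or $L$. For exceptional input this is the definition of $V$ and $U$. If $c_{11}=0\ne b_{22}$, then $\overline M=a_{11}b_{22}\widetilde C$ is singular and Line 1 makes no swap. Thus $\sigma_2=0$, and the second row of $G$ vanishes. In the same way, if $b_{22}=0\neq c_{11}$, then $\overline M=c_{11}a_{22}\widetilde B$ and the second column of $L$ vanishes.

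The zeroing therefore adds no error. Counting $46.5\epsilon$ for the rotation, $4\epsilon$ for each perturbed factor, and $2\epsilon$ for each of the at most two products, we get
$$
|\overline Z-Z|\le\mu\widehat Z\qquad\text{for }Z=G,H,K,L,\quad\text{where }\mu=58.5\epsilon. \tag{3}
$$

*Applying the rotations.* We treat both rows of the following table at once.

| $X$ | $Y$ | $W$ | $\overline X'$ | $\overline Y'$ | $s_X$ | $s_Y$ |
|---|---|---|---|---|---|---|
| $G$ | $H$ | $Q$ | $\overline C'$ | $\overline H'$ | $\lVert C\rVert$ | $\lVert A\rVert\lVert B\rVert$ |
| $K$ | $L$ | $P$ | $\overline K'$ | $\overline B'$ | $\lVert A\rVert\lVert C\rVert$ | $\lVert B\rVert$ |

Let $z$ be a transposed row of $X$ or a column of $Y$, with counterparts $\overline z$ and $\widehat z$, and let $s$ be $s_X$ or $s_Y$ accordingly. The columns of $|U|$ and $|V|$ are unit vectors, so $\|\widehat z\|\le s$ by (1). Fact 2 and (3) give
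$$
\|\operatorname{fl}(\overline W^T\overline z)-W^Tz\|\le(6+2)\epsilon\,\bigl\||W|^T|\overline z|\bigr\|+\|\overline z-z\|\le(8\sqrt2+58.5)\epsilon s\le70\epsilon s. \tag{4}
$$
This bounds the error in each row of $\operatorname{fl}(\overline X\,\overline W)$ and in each column of $\operatorname{fl}(\overline W^T\overline Y)$.

*The third assertion.* Replace the second row of $\overline X'$ by that of $XW$, and the first column of $\overline Y'$ by that of $W^TY$. By (4), these changes are at most $70\epsilon s_X$ and $70\epsilon s_Y$. The new matrices $X^\circ$ and $Y^\circ$ are lower triangular and $(X^\circ Y^\circ)_{21}=(XY)_{21}=0$, so their product is diagonal. Up to sign, the off-diagonal entries of this product are the determinants of corresponding rows of $X^\circ$ and $\operatorname{adj}(Y^\circ)$, and also those of corresponding columns of $\operatorname{adj}(X^\circ)$ and $Y^\circ$. The assertion follows, since $\operatorname{adj}$ is linear and preserves norms.

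*The fourth assertion.* Let $x^T$ be the first row of $X$ and $y$ the second column of $Y$, so that $x^Ty=\Sigma_{12}=0$. We claim that
$$
|(XW)_{12}|\le3\mu\|\widehat x\|\qquad\text{and}\qquad|(W^TY)_{12}|\le3\mu\|\widehat y\|. \tag{5}
$$
For exceptional input these entries are $x_{11}=0$ and $-y_{22}=0$. Otherwise, the ratios on Line 4 are computed from $\overline x$, $\overline y$, and nonnegative data without subtractions. They thus equal the ratios in Lemma 2 up to a factor $1+O(\epsilon)$, and we may take $\theta=1+O(\epsilon)$. If $W=[w_1\ w_2]$ is computed from $\overline x$, the lemma with $(w,w_\perp)=(w_1,w_2)$ gives (5). If it is computed from $\overline y$, exchange $x$ with $y$ and $w_1$ with $w_2$.

Now (5) bounds the $(1,2)$ entry of $\overline X'-XW$ by $175.5\epsilon s_X$, and (4) bounds what remains of each row. Hence
$$
\|\overline X'-XW\|\le(2\cdot70^2+175.5^2)^{1/2}\epsilon s_X\le202\epsilon s_X,
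$$
and likewise $\|\overline Y'-W^TY\|\le202\epsilon s_Y$. Undoing the rotations gives, for example,
$$
\delta K=V(\overline K'-KP)P^T+\bigl(\widetilde C\operatorname{adj}(\widetilde A)-C\operatorname{adj}(A)\bigr).
$$
By Lemma 1 and (1), the last term has norm at most $8\epsilon\|A\|\|C\|$. In the same way, removing the tildes costs at most $8\epsilon\|A\|\|B\|$ for $\delta H$, $4\epsilon\|B\|$ for $\delta B$, and $4\epsilon\|C\|$ for $\delta C$. This completes the proof. ∎

**Remark 4.** The statement in [10] prints $U^T\overline MV$ for $V^T\overline MU$ and interchanges the norm factors of $\delta H$ and $\delta K$. These are misprints, as the proof there shows. Indeed, for $A=aI$, $B=bI$, and $C=0$, the printed bound would force $\delta H=0$, although the singular values of $\overline H'$ equal $|\operatorname{fl}(ab)|$.

## 4 The backward error of the computed $A'$

Like the original, Theorem 3 gives no error bound for $\overline A'$. Zwaan bounds this error in terms of all four ratios [10, Thm. 20]. He obtains stability for a variant with an extra column swap, provided that it runs with a unit roundoff of order $\epsilon/\kappa(A)$ [10, Alg. 3 and Thm. 32]. The estimates (5) lead to a bound that involves only $\overline\eta_g$ and $\overline\eta_l$, the computed ratios for $G$ and $L$ on Line 4.

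**Proposition 5.** *In the setting of Theorem 3, write $\overline A'=P^T(A+\delta A)Q$. For exceptional input, $\delta A=0$. Otherwise, if $\overline\eta=\min\{\overline\eta_g,\overline\eta_l\}$ is finite, then to first order*
$$
\|\delta A\|\le(36+828\,\overline\eta)\,\epsilon\|A\|.
$$

*Proof.* For exceptional input, $\overline A'=J^TAJ$ exactly. Otherwise, let $T=Q^T\operatorname{adj}(\widetilde A)P=\operatorname{adj}(P^T\widetilde AQ)$. Its entries are at most $\|A\|$ in magnitude, and $KP=(GQ)T$.

Let $g^T$ be the first row of $G$, and write $g^TQ=[\alpha\ \beta]$. Applying (5) to $G$ and to $K$ gives
$$
|\beta|\le3\mu\|\widehat g\|\qquad\text{and}\qquad|\alpha t_{12}+\beta t_{22}|\le3\mu\|A\|\|\widehat g\|.
$$
Since $\|\overline g\|\le|\alpha|+|\beta|+\mu\|\widehat g\|$ by (3), we obtain
$$
\|\overline g\|\,|t_{12}|\le|\alpha t_{12}+\beta t_{22}|+|\beta|\,(|t_{12}|+|t_{22}|)+\mu\|\widehat g\|\,|t_{12}|\le10\mu\|A\|\|\widehat g\|.
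$$
If $\overline\eta_g$ is finite, it follows that $|t_{12}|\le10\sqrt2\,\mu\overline\eta_g\|A\|\le828\,\overline\eta_g\epsilon\|A\|$. The second column of $Q^TH=T(P^TL)$ gives the same bound with $\overline\eta_l$.

The $(1,2)$ entry of $\overline A'-P^TAQ$ is at most $|t_{12}|+4\epsilon\|A\|$ in magnitude. The other entries are bounded by those of $16\epsilon|P|^T|A||Q|$, a matrix of norm at most $32\epsilon\|A\|$. ∎

Zwaan's swap can keep $\overline\eta$ bounded if we change the test that triggers it.

**Corollary 6.** *Fix $\tau\ge3$ and insert the following step after Line 3 for nonexceptional input. If $\min\{\overline\eta_g,\overline\eta_l\}>\tau$, replace $U$, $V$, $G$, $K$, $H$, $L$ by $UJ$, $VJ$, $J^TG$, $J^TK$, $HJ$, $LJ$, and permute the hatted matrices accordingly. Then, under its original assumptions, Theorem 3 remains true, and in addition $\|\delta A\|\le(36+828\tau)\epsilon\|A\|$ to first order.*

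*Proof.* The swap is exact, keeps $\Sigma$ diagonal, and preserves (3). Thus the proofs of Theorem 3 and Proposition 5 still apply, and it suffices to show that $\overline\eta\le\tau$ after a swap.

If $C\ne0$, then some row of $G$ has norm at least $\|\widetilde C\|/\sqrt2$, while both rows of $\widehat G$ have 1-norm at most $\sqrt2\|C\|$. By (3), the ratio of this row is at most $2+O(\epsilon)<\tau$. It was therefore the second row before the swap, and it is the first row afterwards. If $C=0$, then $B\ne0$ because the input is not exceptional, and the same argument applies to the columns of $L$. ∎

## 5 Conclusions

Zwaan's stability theorem follows, with smaller constants, from the exact identities $GH=KL=\Sigma$, an entrywise error count, and one lemma on orthogonal vectors. The same estimates show that an extra swap gives small backward errors in all three input matrices in the working precision.

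All results are first-order bounds for a single $2\times2$ problem without overflow or underflow. We have not decided whether $\overline A'$ is always stable without the extra swap, nor studied how that swap affects the convergence of the Kogbetliantz iteration.
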